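# A Short Proof of Linear Convergence and Optimal Step Size for ADMM on Strictly Convex Quadratic Programs

Claude

*Autonomous unpublished manuscript*

**Abstract**—We consider the alternating direction method of multipliers (ADMM) for minimizing a strictly convex quadratic over a nonempty closed convex set, in the form that alternates a linear solve with a projection onto the set. Raghunathan and Di Cairano showed that an auxiliary sequence converges Q-linearly and that the iterates converge 2-step Q-linearly, and they found the step size that minimizes their rate bound. We derive these results, with the same constants, from one scalar inequality, which is proved by checking the two endpoints of an interval. This inequality replaces both the reflection argument and the separate estimate for the iterates. The proof needs no strict feasibility and gives the iterates a one-step contraction. The rates are known, and the contribution is the proof.

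## I. INTRODUCTION

ADMM goes back to the work of Gabay and Mercier [1] and is now a standard tool for structured convex optimization [2]. Its speed depends strongly on a single step size. This matters in Model Predictive Control (MPC), where a quadratic program (QP) is solved at every sampling instant.

Linear convergence of the underlying Douglas–Rachford splitting, under strong monotonicity and Lipschitz assumptions, is due to Lions and Mercier [3]. Ghadimi et al. [4] optimized the step size for strictly convex QPs whose constraint matrix has full row rank. Raghunathan and Di Cairano [5] avoided the rank condition by projecting onto the whole feasible set. Their main result [5, Theorems 2 and 3] has three parts:

1. an auxiliary sequence converges Q-linearly with an explicit factor $\alpha$;
2. the primal-dual iterates converge 2-step Q-linearly with the same factor;
3. $\alpha$ is smallest when the step size is the geometric mean of the extreme eigenvalues of the Hessian.

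Generalizations and other analyses appear in [6]–[10].

In this paper we give a simpler proof of the complete result, for a positive definite Hessian and any nonempty closed convex feasible set. In an eigenbasis of the Hessian, each coordinate of the auxiliary error is a weighted mean of a primal error and a dual error, with weight in $[1-\alpha,\alpha]$. The square of this mean is convex in the weight, and at the two endpoints it has the same cross term. One bound therefore holds in every coordinate, and both convergence statements can be read from it.

Section II states the problem and the algorithm and compares the existing proofs. Section III contains the new proof. Section IV shows on a simple QP that the rate is attained, Section V checks the assumption for MPC, and Section VI concludes.

*Notation:* We write $\|\cdot\|$ for the Euclidean norm, $(x,y)$ for stacked vectors, and $\mathbb P_{\mathcal Y}$ for the projection onto a closed convex set $\mathcal Y$. As in [5], $\lambda\perp y\in\mathcal Y$ means that $y\in\mathcal Y$ and $\lambda^T(y'-y)\ge0$ for all $y'\in\mathcal Y$. A sequence converges Q-linearly with factor $\alpha<1$ if each step multiplies its distance to the limit by at most $\alpha$. It converges 2-step Q-linearly if every two consecutive steps do so.

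## II. ADMM FOR QUADRATIC PROGRAMS

The problem is

$$
\min_y\ \tfrac12 y^TQy+q^Ty\quad\text{s.t.}\quad y\in\mathcal Y. \tag{1}
$$

*Assumption 1:* $Q\in\mathbb R^{n\times n}$ is symmetric positive definite, and $\mathcal Y\subseteq\mathbb R^n$ is nonempty, closed and convex.

This includes the strictly feasible polyhedra of [5]. Let $\mu$ and $L$ be the smallest and largest eigenvalues of $Q$.

We use the first-order optimality condition: a differentiable convex function $f$ attains its minimum over $\mathcal Y$ at $y$ if and only if $\nabla f(y)\perp y\in\mathcal Y$. The objective of (1) is coercive and strictly convex, so it has a unique minimizer $y^*$, and

$$
\lambda^*:=Qy^*+q\quad\text{satisfies}\quad\lambda^*\perp y^*\in\mathcal Y. \tag{2}
$$

Fix a step size $\beta>0$, and put $M=(Q/\beta+I)^{-1}$, $\tilde q=q/\beta$ and $\tilde\lambda^*=\lambda^*/\beta$. From any starting point $(w^0,\tilde\lambda^0)$, the iteration of [5] is

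$$
\begin{aligned}
y^{k+1}&=M(w^k+\tilde\lambda^k-\tilde q),\\
w^{k+1}&=\mathbb P_{\mathcal Y}(y^{k+1}-\tilde\lambda^k),\\
\tilde\lambda^{k+1}&=\tilde\lambda^k+w^{k+1}-y^{k+1}.
\end{aligned} \tag{3}
$$

The auxiliary sequence of [5] and its target are

$$
v^k=y^{k+1}-\tilde\lambda^k,\qquad v^*=y^*-\tilde\lambda^*.
$$

We also write $z^k=(w^k,\tilde\lambda^k)$ and $z^*=(y^*,\tilde\lambda^*)$. The rate is

$$
\alpha=\alpha(\beta):=\max\Big\{\frac{\beta}{\beta+\mu},\ \frac{L}{\beta+L}\Big\}<1. \tag{4}
$$

Each eigenvalue of $M$ has the form $m=\beta/(\beta+\sigma)$ with $\mu\le\sigma\le L$. Hence $m\le\alpha$ and $1-m\le\alpha$, that is,

$$
1-\alpha\le m\le\alpha. \tag{5}
$$

The larger of $m$ and $1-m$ equals $\alpha$ for some eigenvalue, so $\alpha$ is the constant $\frac12\|2M-I\|+\frac12$ of [5].

### A. Approaches of [4]–[10]

The proof in [5] has two separate parts. The first rewrites (3) as

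$$
v^{k+1}=\tfrac12v^k+\tfrac12(2M-I)(2\mathbb P_{\mathcal Y}-I)(v^k)-M\tilde q
$$

and combines nonexpansiveness of the reflection $2\mathbb P_{\mathcal Y}-I$ with the triangle inequality. A similar decomposition appears in [4], and Giselsson and Boyd [6] carry it out for smooth strongly convex objectives. The second part passes from $v^k$ to $z^k$ through another projection inequality and a separate matrix estimate [5, Lemmas 3(ii) and 5].

One-step contraction of $z^k$ is also known, from Deng and Yin [7]. Zaupa and Johansson [10, Theorem 4.2] give a short proof for box constraints, by diagonalizing the error map (6) below and computing its singular values. For a scalar step size their factor is $\sqrt{\alpha^2+(1-\alpha)^2}$. This is at least as good as our one-step factor $\sqrt\alpha$ for $z^k$. It is larger than $\alpha$, however, so that argument does not give the rate of [5].

The closest inequality to ours is that of França and Bento [9], who solve the semidefinite program of Nishihara et al. [8] explicitly. Up to scaling and a sign convention, the right side of (8) below is their Lyapunov function for unrelaxed ADMM, and (8) can be viewed as the quadratic case of their certificate. They treat a larger class of problems, and verify the certificate through the principal minors of a $4\times4$ matrix.

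What we add is the endpoint proof of (8), and the observation that (8) alone gives both convergence statements of [5]. For either statement taken by itself, the reflection argument or the argument of [10] is of comparable length. The saving is in the complete theorem, where one scalar estimate does the work of both.

## III. CONVERGENCE OF THE ITERATION

Define the errors

$$
a^k=w^k-y^*,\qquad b^k=\tilde\lambda^*-\tilde\lambda^k,\qquad e^k=v^k-v^*,
$$

so that $\|z^k-z^*\|^2=\|a^k\|^2+\|b^k\|^2$. The first lemma restates (3) in these variables.

*Lemma 1:* Under Assumption 1, for all $k\ge0$,

$$
e^k=Ma^k+(I-M)b^k, \tag{6}
$$

$$
e^k=a^{k+1}+b^{k+1},\qquad (a^{k+1})^Tb^{k+1}\ge0. \tag{7}
$$

*Proof:* By (2), $y^*=M(y^*+\tilde\lambda^*-\tilde q)$. Subtracting this from the first line of (3) gives $y^{k+1}-y^*=M(a^k-b^k)$, and adding $b^k$ gives (6).

The last line of (3) says $v^k=w^{k+1}-\tilde\lambda^{k+1}$, which gives the equality in (7). The point $w^{k+1}$ minimizes $\frac12\|w-v^k\|^2$ over $\mathcal Y$, and the gradient there is $\tilde\lambda^{k+1}$. So $(\tilde\lambda^{k+1})^T(y^*-w^{k+1})\ge0$. By (2), also $(\tilde\lambda^*)^T(w^{k+1}-y^*)\ge0$. The sum of these is the inequality in (7). ∎

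The next lemma is the only estimate we need.

*Lemma 2:* Under Assumption 1, for all $a,b\in\mathbb R^n$,

$$
\|Ma+(I-M)b\|^2\le\alpha^2\big(\|a\|^2+\|b\|^2\big)+2\alpha(1-\alpha)\,a^Tb. \tag{8}
$$

*Proof:* In an orthonormal eigenbasis of $M$, both sides are sums over the coordinates. By (5), it suffices to show that for real $s,t$ and $m\in[1-\alpha,\alpha]$,

$$
\big(ms+(1-m)t\big)^2\le\alpha^2s^2+2\alpha(1-\alpha)st+\alpha^2t^2.
$$

The left side is convex in $m$, so we need only check the endpoints. At $m=\alpha$ it equals $\alpha^2s^2+2\alpha(1-\alpha)st+(1-\alpha)^2t^2$, and $(1-\alpha)^2\le\alpha^2$. At $m=1-\alpha$ the roles of $s$ and $t$ are exchanged. ∎

The convergence theorem follows by bounding the cross term of (8) in two ways.

*Theorem 1:* Under Assumption 1, for every $\beta>0$, every starting point and all $k\ge0$,

$$
\|v^{k+1}-v^*\|\le\alpha\|v^k-v^*\|,\qquad \|z^{k+1}-z^*\|\le\sqrt\alpha\,\|z^k-z^*\|.
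$$

In particular, $\|z^{k+2}-z^*\|\le\alpha\|z^k-z^*\|$. Thus $\{v^k\}$ converges Q-linearly and $\{z^k\}$ converges 2-step Q-linearly, both with factor $\alpha$.

*Proof:* Apply (6) and (8) at index $k+1$. There $a^Tb\ge0$ by (7), so the coefficient $2\alpha(1-\alpha)$ may be raised to $2\alpha^2$. This gives

$$
\|e^{k+1}\|^2\le\alpha^2\|a^{k+1}+b^{k+1}\|^2=\alpha^2\|e^k\|^2.
$$

Now apply (6) and (8) at index $k$, and use $2a^Tb\le\|a\|^2+\|b\|^2$. Together with (7), this gives

$$
\|a^{k+1}\|^2+\|b^{k+1}\|^2\le\|e^k\|^2\le\alpha\big(\|a^k\|^2+\|b^k\|^2\big).\qquad\blacksquare
$$

It remains to choose the step size.

*Theorem 2:* Under Assumption 1, the factor $\alpha(\beta)$ has the unique minimizer $\beta^*=\sqrt{\mu L}$, and

$$
\alpha(\beta^*)=\frac{\sqrt L}{\sqrt L+\sqrt\mu}=\frac{1/\mu}{1/\mu+1/\sqrt{\mu L}}. \tag{9}
$$

*Proof:* In (4), the first term strictly increases with $\beta$ and the second strictly decreases. They are equal exactly when $\beta^2=\mu L$, and their common value is then (9). ∎

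Theorems 1 and 2 contain Theorems 2 and 3 of [5], and (9) is the rate in equation (17) there.

## IV. A SIMPLE QP

Like [5, Theorem 3], Theorem 2 minimizes an upper bound. The following example, which is not needed for the proof above, shows that the bound is attained. It combines the two familiar extreme cases of inactive and active constraints; see [4, Section IV-D] and the tightness examples of [6].

*Proposition 1:* Let $n\ge2$ and let $Q$ be symmetric positive definite. There are a vector $q$, a half-space $\mathcal Y$ and a starting point, all independent of $\beta$, such that for every $\beta>0$,

$$
\lim_{k\to\infty}\frac{\|v^{k+1}-v^*\|}{\|v^k-v^*\|}=\alpha(\beta).
$$

*Proof:* Choose orthonormal vectors $u,p$ with $Qu=\mu u$ and $Qp=Lp$. Take

$$
q=-p,\qquad \mathcal Y=\{y:p^Ty\le0\},\qquad w^0=u,\qquad\tilde\lambda^0=0.
$$

Then $y^*=0$, $\lambda^*=-p$ and $v^*=p/\beta$. Put $r=\beta/(\beta+\mu)$ and $s=L/(\beta+L)$, so that $Mu=ru$ and $(I-M)p=sp$.

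We claim that $a^k=r^ku$ and $b^k=-s^kp/\beta$. This holds for $k=0$. If it holds for $k$, then (6) gives

$$
v^k=r^{k+1}u+(1-s^{k+1})p/\beta.
$$

The coefficient of $p$ is positive, so the projection removes that term and $a^{k+1}=r^{k+1}u$. Then (7) gives $b^{k+1}=-s^{k+1}p/\beta$, which proves the claim.

Consequently $\|e^k\|^2=r^{2k+2}+s^{2k+2}/\beta^2$, and the ratio tends to $\max\{r,s\}=\alpha(\beta)$. ∎

For $n=1$, take $\mathcal Y=(-\infty,0]$ and $\tilde\lambda^0=0$. The same computation gives the ratio $r$ for $q=0$, $w^0=-1$, and the ratio $s$ for $q=-1$, $w^0=0$.

Hence, for each fixed $Q$, the worst-case factor over $q$, $\mathcal Y$ and the starting point is exactly $\alpha(\beta)$, and $\beta^*$ is its unique minimizer. On an individual QP another step size may be faster.

## V. MODEL PREDICTIVE CONTROL

Consider linear MPC with positive semidefinite state weights, a positive definite input weight and polyhedral constraints. If $y$ stacks the inputs, the stacked states are $Gy+h$, where only $h$ depends on the measured state and the references. Eliminating the states gives (1) with

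$$
Q=G^T\bar Q_xG+\bar R\succ0,
$$

where $\bar Q_x$ and $\bar R$ are the block diagonal weight matrices. Assumption 1 therefore holds whenever the problem is feasible, even if a terminal equality constraint leaves $\mathcal Y$ with no interior. Since $Q$ does not depend on $h$, the same $\beta^*$ and the same rate (9) apply at every such sampling instant. As in [5], the rate counts iterations and does not include the cost of the projection.

## VI. CONCLUSION

For a strictly convex quadratic over a nonempty closed convex set, the convergence and step-size theorems of [5] follow from the optimality conditions and one scalar inequality. The proof keeps the original constants and uses no operator reformulation of the algorithm. It covers the unrelaxed iteration (3) with a quadratic objective. Relaxed iterations and general smooth strongly convex objectives are treated in [6], [8], [9].
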